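# Minimization under a collinear scaling whose matrix and horizon are both unknown: dimension-free upper and lower bounds

Claude

*Autonomous unpublished manuscript*

Suppose that on its initial level set an objective becomes smooth and strongly convex, with condition number $\kappa$, after a collinear scaling $x=x_0+Jw/(1+h^{\mathrm T}w)$. Neither $J$ nor $h$ is known. Let $\Theta$ bound $2+\log\kappa$ plus a logarithmic distance from $J$ to the identity. Given $\kappa$, $\Theta$ and one successful steepest descent step, we show that $O(\sqrt\kappa\,[\log(1/\varepsilon)+\Theta^4])$ evaluations of the function and its gradient, in exact arithmetic, reduce the error by the factor $\varepsilon$. The constant is absolute, so the dimension enters only through $\Theta$, and $h$ does not enter at all. For $\kappa\ge4$, $\varepsilon\le1/\kappa$ and large dimension, every deterministic algorithm needs $\Omega(\sqrt\kappa\,[\log(1/\varepsilon)+\Theta])$ evaluations in the worst case. An iteration with exact subspace searches attains this last order in its number of iterations.

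*Key words:* Collinear scalings, conic approximations, variable metric methods, subspace minimization, evaluation complexity.

## 1. Introduction

We study the following problem:

$$\text{Given } f\in C^1(X),\ x_0\in X,\ \varepsilon\in(0,1),\ \text{ find } x \text{ with } f(x)-f_*\le\varepsilon\,[f(x_0)-f_*].\tag{1.1}$$

Here $X\subseteq\mathbb R^n$ is open, $f_*$ is the minimum of $f$, and $f'(x_0)\ne0$. An *evaluation* at $x$ returns $f(x)$ and $f'(x)$, or $+\infty$ if $x\notin X$.

Davidon [7] proposed replacing the affine scalings of variable metric methods by the collinear scalings

$$S(w)=x_0+Jw/(1+h^{\mathrm T}w),\qquad J \text{ nonsingular},\tag{1.2}$$

in order to make $f\circ S$ better conditioned than $f$. The vector $h$ locates the *horizon*, where the denominator vanishes. Sorensen [22] and Ariyawansa [1] proved local q-superlinear convergence of the resulting algorithms, and [1] showed that the duality between the DFP and BFGS methods survives. Global convergence on convex functions is treated in [2], and finite termination on conic functions in [14].

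These results do not say whether the conditioning of $f\circ S$ can be exploited when $S$ is unknown and $f\circ S$ is not quadratic. That is the question taken up here.

**Assumption 1.1.** There are a scaling (1.2) and a compact convex set $W\subset\{w:1+h^{\mathrm T}w>0\}$ with
$$S(W)=\Omega:=\{x\in X:f(x)\le f(x_0)\}.$$
The function $\varphi:=f\circ S$ is $C^2$ near $W$, and $\kappa^{-1}I\preceq\varphi''(w)\preceq I$ on $W$.

The upper bound $I$ is a normalization, since constants can be absorbed into $J$ and $h$. If $\sigma_i$ are the singular values of $J$, we put

$$\Psi(J):=\min_{\beta>0}\Big\{|\log\beta|+\sum_{i=1}^n|\log(\sigma_i/\beta)|\Big\},\qquad \Theta\ge2+\log\kappa+\Psi(J).\tag{1.3}$$

For example, if all $\sigma_i$ lie in $[1/\Lambda,\Lambda]$ and all but $r$ of them are equal, then $\Psi(J)\le(2r+1)\log\Lambda$ in every dimension. Even when $\kappa=1$ and $J=I$, the function $f$ may be nonconvex and arbitrarily ill conditioned at its minimizer.

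Our main result, Theorem 4.5, solves (1.1) under Assumption 1.1 with

$$O\big(\sqrt\kappa\,[\log(1/\varepsilon)+\Theta^4]\big)\tag{1.4}$$

evaluations. The algorithm is given $\kappa$, $\Theta$ and one step length that decreases $f$ along $-f'(x_0)$. The first term of (1.4) is what an optimal method needs when it is told $S$. Theorem 5.1 shows that ignorance of $J$ does carry a price, of order at least $\sqrt\kappa\,\Psi(J)$, even when $J-I$ has rank one. Theorem 3.3 matches that price when iterations with exact subspace searches are counted.

We do not close the gap between $\Theta$ and $\Theta^4$ for evaluations. We count evaluations only and assume exact arithmetic. The bound (1.4) is informative chiefly when $\Theta$ is small relative to $n$.

The closest earlier results that we know treat one difficulty at a time. Bounds under hidden convexity [8], quasar-convexity [10] and tilted convexity [15] allow nonlinear changes of variables, but depend polynomially on their distortion. A logarithmic price for outlying eigenvalues is classical for conjugate gradients on quadratics [3]. Kelner et al. [12] obtain polylogarithmic dependence on the separation of scales for convex functions that split over orthogonal subspaces. The global BFGS estimates of [11] require convexity of $f$ itself. Assumption 1.1 requires no convexity of $f$, no splitting and no bound on $h$.

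In Section 2 we estimate the horizon from one evaluation and derive a subspace schema. The schema is of the type introduced by Nemirovski (see [18]) and extended in [16]; see also the recent study [13]. Section 3 analyzes it by two volume estimates, one for the stiff directions of $J$ and one for the flat directions. Section 4 removes the cost of the searches from the coefficient of $\log(1/\varepsilon)$ by means of two mutually dual updates. Section 5 gives the lower bound.

## 2. Derivation of a subspace schema

Assumption 1.1 is in force through Section 4. The norm $\|\cdot\|$ is Euclidean, $\Psi:=\Psi(J)$, the number $\beta$ attains the minimum in (1.3), and $Q:=e^\Theta>7$. All implied constants, including those in $Q^{O(1)}$, are absolute.

We translate $x_0$ to $0$ and replace $f(x)$ by $c^{-2}f(cx)$ with $c=\|f'(0)\|$. This changes neither $J$ nor $\kappa$, and makes $u:=-f'(0)$ a unit vector. Put

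$$a:=J^{-\mathrm T}h,\quad K:=JW,\quad G(v):=\varphi(J^{-1}v),\quad T_a(v):=\frac{v}{1+a^{\mathrm T}v},\quad \|p\|_J:=\|J^{-1}p\|.$$

Then $G=f\circ T_a$, $\Omega=T_a(K)$ and $T_a\circ T_b=T_{a+b}$. On $K$,

$$\kappa^{-1}\|p\|_J^2\le p^{\mathrm T}G''p\le\|p\|_J^2,\qquad Q^{-2}I\preceq G''\preceq Q^2I.\tag{2.1}$$

Let $x=T_a(v)$ and $\gamma=1+a^{\mathrm T}v$, and define $\bar x,\bar\gamma$ from $\bar v$ in the same way. The chain rule gives

$$f'(x)=\gamma(I+av^{\mathrm T})G'(v),\tag{2.2a}$$

$$f'(x)^{\mathrm T}(\bar x-x)=(\gamma/\bar\gamma)\,G'(v)^{\mathrm T}(\bar v-v)\le(\gamma/\bar\gamma)\,[f(\bar x)-f(x)],\tag{2.2b}$$

where the inequality holds for $v,\bar v\in K$ by convexity. We write $v_*$ for the minimizer of $G$, $x_*:=T_a(v_*)$ and $\Delta:=f(0)-f_*$.

**Lemma 2.1.** *Let $v\in K$ and $e:=G(v)-f_*$.*

(i) *If $G(v)<G(0)$, then $v$ is interior to $K$.*

(ii) *For $p\ne0$ the point $v-[G'(v)^{\mathrm T}p/\|p\|_J^2]\,p$ lies in $K$, and its value is at most $G(v)-[G'(v)^{\mathrm T}p]^2/(2\|p\|_J^2)$.*

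(iii) *$\|G'(v)\|^2\le2Q^2e$, $\ 2e\le Q^2\|G'(v)\|^2$ and $\|v-v_*\|^2\le2Q^2e$. In particular $Q^{-2}\le2\Delta\le Q^2$.*

(iv) *$u^{\mathrm T}v\ge\|v\|^2/(2Q^2)$, and hence $\|v\|\le2Q^2$.*

**Proof.** The map $T_a$ is injective on the open half-space $1+a^{\mathrm T}v>0$. So $K$ is the whole set in that half-space on which $f\circ T_a\le f(0)$, and continuity gives (i).

In (ii) we may assume $G'(v)^{\mathrm T}p\neq0$. The segment from $v$ to the stated point starts downhill. As long as it remains in $K$, (2.1) keeps $G$ strictly below $G(v)$ beyond its initial point. By (i) it cannot leave $K$, and (2.1) gives the stated decrease.

Part (iii) follows from (ii) and strong convexity. Part (iv) follows from $0\ge G(v)-G(0)\ge-u^{\mathrm T}v+\|v\|^2/(2Q^2)$. □

The next lemma determines $a$ up to an error that does not depend on its size. Like conic interpolation, it uses values as well as gradients at two points.

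**Lemma 2.2.** *Let $r>0$ satisfy $f(ru)<f(0)$. Put $r_1:=1/(r^{-1}+2Q^2)$, $x:=r_1u$, $P:=I-uu^{\mathrm T}$ and*

$$b:=\frac{Pf'(x)}{x^{\mathrm T}f'(x)}+\Big[\frac1{r_1}-\frac1{f(0)-f(x)}-9Q^6\Big]u.$$

*Then $\|a-b\|\le10Q^6$, and $1+(a-b)^{\mathrm T}v\ge\frac12$ for all $v\in K$.*

**Proof.** Let $\alpha:=a^{\mathrm T}u$. We have $ru=T_a(t_0u)$ with $t_0u\in K$ and $1/t_0=1/r-\alpha>0$. Thus $x=T_a(tu)$, where
$$1/t=1/r_1-\alpha=1/t_0+2Q^2.$$
In particular $tu\in K$ and $t\le1/(2Q^2)$.

Write $G'(tu)=-u+tp$, so that $\|p\|\le Q^2$. Then $m:=-u^{\mathrm T}G'(tu)$ lies in $[\frac12,1]$. With $\gamma=1+\alpha t=t/r_1$, (2.2a) gives

$$Pf'(x)=\gamma t\,(Pp-mPa),\qquad x^{\mathrm T}f'(x)=-\gamma tm.$$

The first term of $b$ is therefore $Pa-Pp/m$, which is within $2Q^2$ of $Pa$.

Next, $f(0)-f(x)=t(1-ct/2)$ for some $c\in[0,Q^2]$. Its reciprocal is within $Q^2$ of $1/t=1/r_1-\alpha$. Hence $\|a-b-9Q^6u\|\le3Q^2$. This proves the first assertion. By Lemma 2.1(iv),

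$$1+(a-b)^{\mathrm T}v\ge1-3Q^2\|v\|+\tfrac92Q^4\|v\|^2\ge\tfrac12.\qquad\square$$

Now replace $f$ by $f\circ T_b$, restricted to the half-space $1+b^{\mathrm T}x>0$. For $v\in K$,
$$1+b^{\mathrm T}T_{a-b}(v)=\frac{1+a^{\mathrm T}v}{1+(a-b)^{\mathrm T}v}>0.$$
So the new function has level set $T_{a-b}(K)$, and it satisfies Assumption 1.1 with the same $G$, $K$ and $J$. Each of its evaluations costs at most one evaluation of the old function. Renaming $a-b$ as $a$, we have

$$\|a\|\le10Q^6,\qquad \tfrac12\le1+a^{\mathrm T}v\le Q^{O(1)}\quad(v\in K).\tag{2.3}$$

We call a problem satisfying (2.3) *normalized*. For such a problem the first two derivatives of $T_a$ on $K$, and of $T_a^{-1}$ on $\Omega$, are bounded by $Q^{O(1)}$. The set $\Omega$ is convex because $T_a$ preserves segments, and it lies in the ball $\|x\|\le4Q^2$. Moreover $f$ is $Q^{O(1)}$-Lipschitz on $\Omega$ and equals $f(0)$ on its boundary.

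We shall search subspaces by the center of gravity method. It rests on Grünbaum's theorem [9]: a half-space whose interior misses the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

**Lemma 2.3.** *Let the problem be normalized, let $V\ni u$ be a subspace of dimension $d$, and let $0<\zeta<1$. Then $O(d\,\Theta\log(Q/\zeta))$ evaluations suffice to find $x\in V\cap\Omega$ with $f(x)\le\min_Vf+\zeta$.*

**Proof.** Put $x^\circ:=Q^{-8}u$. By (2.3), $x^\circ=T_a(tu)$ with $\frac23Q^{-8}\le t\le2Q^{-8}$. Lemma 2.1(ii) and convexity give $tu\in K$, and (2.1) gives $f(x^\circ)\le f(0)-Q^{-8}/3$.

Start with the ball of radius $4Q^2$ in $V$, and let $y$ be the centroid of the current body. If $y\in\Omega$, set $\hat y:=y$. Otherwise bisect $[x^\circ,y]$, keeping one end in $\Omega$ and one outside, until the inner end $\hat y$ satisfies $f(\hat y)>f(x^\circ)$. By the Lipschitz bound this takes $O(\Theta)$ evaluations.

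In either case $f'(\hat y)^{\mathrm T}(y-\hat y)\ge0$. In the second case this follows from (2.2b) applied to $\hat y$ and $x^\circ$. If $f'(\hat y)\perp V$, then $\hat y$ is optimal on $V$ by (2.2b). Otherwise discard the points $z$ with $f'(\hat y)^{\mathrm T}(z-\hat y)>0$. At most the fraction $1-1/e$ of the volume remains, and every discarded $z\in\Omega$ has $f(z)>f(\hat y)$.

The set $V\cap\Omega$ contains a ball of radius $Q^{-O(1)}$ about $x^\circ$. Contracting this set toward its minimizer by a factor $\zeta Q^{-O(1)}$ gives a set of $\zeta$-optimal points. Comparing volumes, one of these points is discarded within $O(d\log(Q/\zeta))$ cuts. The best $\hat y$ is then $\zeta$-optimal. □

The map $T_a$ takes $V\cap K$ onto $V\cap\Omega$ for every linear subspace $V$. Minimization over subspaces through the starting point is therefore unaffected by $a$. This leads to the following schema, with positive integer parameters $m,N$ and a tolerance $\zeta\ge0$.

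**Algorithmic Schema 2.4.**

*Step 0 (Initialization).* Set $x_0:=0$, $V_0:=\{0\}$, $k:=0$.

*Step 1 (Direction).* Project $f'(x_k)$ onto $V_k^\perp$. Stop if the projection vanishes. Otherwise normalize it to a unit vector $d_k$.

*Step 2 (Subspace).* Choose a subspace $V_{k+1}$ containing

- $d_0$ and $x_k$;
- every $d_i$ with $m\lfloor k/m\rfloor\le i\le k$;
- the sum of the $d_i$ with $N\lfloor k/N\rfloor\le i\le k$;
- every $x_{jN}$ with $jN\le k$.

*Step 3 (Search).* Find $x_{k+1}\in V_{k+1}\cap\Omega$ with $f(x_{k+1})\le\min_{V_{k+1}}f+\zeta$. Increase $k$ by one and go to Step 1.

Indices with the same $\lfloor k/m\rfloor$ form a *block*, and those with $\lfloor k/N\rfloor=j$ form *run $j$*. Put $v_k:=T_a^{-1}(x_k)$, which is a positive multiple of $x_k$. By construction, $d_k$ is orthogonal to

- $v_k$, and all $v_{jN}$ with $jN\le k$;
- the earlier directions of its block;
- the sum of the earlier directions of its run.

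## 3. Global convergence of Algorithmic Schema 2.4

We first show that $d_k$ is essentially the direction of the unobserved gradient $G'(v_k)$.

**Lemma 3.1.** *We have $G'(v_k)=\omega_kd_k+r_k$ with $\omega_k\ge0$, where $\omega_k=0$ if the schema stops at $k$. If $\zeta=0$, then $r_k=0$. If the problem is normalized, then $\|r_k\|\le Q^{O(1)}\sqrt\zeta$.*

**Proof.** The case $k=0$ is immediate. For $k\ge1$ we have $u\in V_k$, so the minimizer $\hat v$ of $G$ on $V_k\cap K$ is interior to $K$. Hence $G'(\hat v)\perp V_k$ and $\|v_k-\hat v\|\le Q\sqrt{2\zeta}$. The projection $e$ of $G'(v_k)$ onto $V_k$ therefore satisfies $\|e\|\le Q^3\sqrt{2\zeta}$.

Let $\Pi$ be the projector onto $V_k^\perp$ and $\gamma_k:=1+a^{\mathrm T}v_k$. By (2.2a),

$$\Pi f'(x_k)=\gamma_k\,[G'(v_k)-e+(v_k^{\mathrm T}e)\,\Pi a].$$

Take $\omega_k:=\|\Pi f'(x_k)\|/\gamma_k$ and $r_k:=e-(v_k^{\mathrm T}e)\,\Pi a$. □

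Put $|p|:=\beta\|p\|_J$. Let $p_k$ minimize $|p|$ over $d_k$ plus the span of the earlier directions of its block. Define

$$\nu_k:=|p_k|,\quad q_j:=v_{jN}-v_{(j+2)N},\quad A_j:=\operatorname{span}\{v_{iN}:i\le j\},\quad \rho_j:=\frac{\operatorname{dist}(q_j,A_j)}{|q_j|}.$$

The distance is Euclidean, and $\rho_j:=0$ if $q_j=0$. A large $\nu_k$ signals a new stiff direction, and a large $\rho_j$ signals a new flat one. The next lemma limits both. We write $\log^+t:=\log\max\{1,t\}$.

**Lemma 3.2.** *In every block $\sum_k\log^+\nu_k\le\Psi$. Moreover $\sum_j\log^+\rho_j\le2\Psi$.*

**Proof.** The map $\beta J^{-1}$ multiplies the volume of a parallelepiped of any dimension by a factor between $e^{-\Psi}$ and $e^{\Psi}$.

Take the $d_k$ of one block for which $\nu_k>1$. They are orthonormal, so they span Euclidean volume one. Their $|\cdot|$-volume is the product of the $|\cdot|$-distances of each to the span of its selected predecessors. That product is at least $\prod\nu_k$, which proves the first assertion.

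Next take the indices $j$ of one parity for which $\rho_j>1$. If $i<j$ are two of them, then $q_i\in A_j$. The selected $q_j$ thus span Euclidean volume at least $\prod\operatorname{dist}(q_j,A_j)$, and $|\cdot|$-volume at most $\prod|q_j|$. Hence $\prod\rho_j\le e^\Psi$. Adding over the two parities proves the second assertion. □

**Theorem 3.3.** *There is an absolute constant $c_1$ with the following property. Let Assumption 1.1 hold, and let $m\ge\Theta$, $N:=\lceil400\sqrt\kappa\,\rceil$ and $T:=\lceil11\Theta+\log(1/\varepsilon)\rceil$. Suppose either that $\zeta=0$, or that the problem is normalized and $\zeta\le\varepsilon^2Q^{-c_1}$. Then Algorithmic Schema 2.4 produces an $x_k$ with $k\le(T+1)N$ that solves (1.1).*

**Proof.** Write $f_k:=f(x_k)$, $\eta:=\varepsilon\Delta$ and $\delta_*:=\eta/(4Q^4)$. Suppose that $f_k-f_*>\eta$ for every iterate with $k\le(T+1)N$. By Lemmas 2.1(iii) and 3.1, a sufficiently large $c_1$ ensures

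$$\|r_k\|\le\frac{\delta_*}{8Q^2}\le\frac{\sqrt\eta}{32Q^5},\qquad\zeta\le\frac{\delta_*}2.\tag{3.1}$$

Since $\|G'(v_k)\|\ge\sqrt{2\eta}/Q$, we have $\omega_k\ge\sqrt\eta/Q$. In particular the schema does not stop.

*Decrease in one step.* We have $d_k^{\mathrm T}p_k=1$, $\|p_k\|_J\le\|d_k\|_J\le Q$ and $\|p_k\|\le Q^2$. Thus $G'(v_k)^{\mathrm T}p_k\ge7\omega_k/8$, and $\zeta\le\omega_k^2/(8\|p_k\|_J^2)$. Both $v_k$ and $p_k$ lie in $V_{k+1}$, so Lemma 2.1(ii) yields

$$f_k-f_{k+1}\ge\frac{49\,\omega_k^2}{128\|p_k\|_J^2}-\zeta\ge\frac{\beta^2\omega_k^2}{4\nu_k^2}\ge\delta_*.\tag{3.2}$$

*Comparison of consecutive runs.* Let $\delta_j:=f_{jN}-f_{(j+1)N}$. Fix $j<T$ and put $l:=(j+2)N$. By (3.1) and Lemma 2.1(iv), the inner product of any $r_k$ with a difference of two points of $K$ is at most $\delta_*/2$ in modulus. Since $d_l\perp q_j$, strong convexity at $v_l$ gives

$$\|q_j\|_J^2\le2\kappa(\delta_j+\delta_{j+1}+\delta_*/2)\le4\kappa(\delta_j+\delta_{j+1}).\tag{3.3}$$

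For $k$ in run $j$, convexity gives $G'(v_k)^{\mathrm T}(v_k-v_l)\ge f_k-f_l\ge\delta_{j+1}$. As $d_k$ is orthogonal to $v_k$ and $v_{jN}$, it follows that

$$d_k^{\mathrm T}q_j\ge\frac{\delta_{j+1}}{2\omega_k}\ge\frac{\beta\,\delta_{j+1}}{4\nu_k\sqrt{f_k-f_{k+1}}}.\tag{3.4}$$

The sum of the $d_k$ over run $j$ has length $\sqrt N$ and is orthogonal to $A_j$. Let $\Gamma_j$ be the geometric mean of $\max\{1,\nu_k\}$ over the run. The geometric mean of the numbers $f_k-f_{k+1}$ is at most $\delta_j/N$. Summing (3.4) and using the arithmetic–geometric mean inequality, we obtain

$$\operatorname{dist}(q_j,A_j)\ge\frac1{\sqrt N}\sum_kd_k^{\mathrm T}q_j\ge\frac{\beta N\delta_{j+1}}{4\Gamma_j\sqrt{\delta_j}}.$$

Let $t_j:=\delta_{j+1}/\delta_j$ and $R_j:=\Gamma_j\max\{1,\rho_j\}\ge1$. The last inequality and (3.3) give

$$\frac{t_j}{\sqrt{1+t_j}}\le\frac{8\sqrt\kappa}{N}R_j\le\frac{R_j}{50}.$$

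For $s,t\ge0$, the inequality $t^2\le s^2(1+t)$ implies $t\le s+s^2$. Hence

$$t_j\le R_j^2/25\le e^{-3}R_j^2.\tag{3.5}$$

*Summation.* The first $T$ runs meet at most $TN/m+1$ blocks. Since $m\ge\Psi$, Lemma 3.2 gives $\sum_{j<T}\log\Gamma_j\le T+\Psi$, and therefore $\sum_{j<T}\log R_j\le T+3\Psi$. Multiplying the inequalities (3.5), we find

$$\frac{\varepsilon}{4Q^4}=\frac{\delta_*}{\Delta}\le\frac{\delta_T}{\delta_0}\le e^{6\Psi-T}.$$

Thus $T\le10\Theta+\log4+\log(1/\varepsilon)$, which contradicts the choice of $T$. □

If $V_{k+1}$ is the span of the vectors listed in Step 2, its dimension is at most $m+T+5$. One may instead take $V_{k+1}=\operatorname{span}\{d_0,\dots,d_k\}$ and $\zeta=0$. That member of the schema has no parameters, and Theorem 3.3 applies to it for all scalings satisfying Assumption 1.1 at once.

## 4. Two dual updates and the bound on evaluations

Near $x_*$ the searches can be abandoned, because $f$ is convex there and well conditioned in a fixed, unknown metric. The problem is normalized in Lemmas 4.1, 4.3 and 4.4.

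**Lemma 4.1.** *There are an absolute constant $c_2$, a positive definite matrix $E$ and an integer power $\mu_*$ of two such that*

$$|\log\mu_*|\le c_2\Theta,\qquad\sum_i|\log(\lambda_i(E)/\mu_*)|\le c_2\Theta.$$

*Moreover the ball $\|x-x_*\|\le Q^{-c_2}$ lies in $\Omega$, and $E/(8\kappa)\preceq f''(x)\preceq E$ on it.*

**Proof.** A ball of radius $Q^{-O(1)}$ about $x_*$ lies in $\Omega$, by the Lipschitz bound and $\Delta\ge1/(2Q^2)$.

The Jacobian of $T_a^{-1}$ at $x_*$ is $M=\gamma_*(I+v_*a^{\mathrm T})$, where $\gamma_*=1+a^{\mathrm T}v_*$. Differentiate $f=G\circ T_a^{-1}$ twice and use $G'(v_*)=0$. This gives

$$\|f''(x)-M^{\mathrm T}G''(T_a^{-1}x)M\|\le Q^{O(1)}\|x-x_*\|.$$

The least eigenvalue of $E_0:=M^{\mathrm T}J^{-\mathrm T}J^{-1}M$ is at least $Q^{-O(1)}$. So (2.1) implies $E_0/(2\kappa)\preceq f''\preceq2E_0$ on a ball of radius $Q^{-O(1)}$.

At most two singular values of $I+v_*a^{\mathrm T}$ differ from one, and their logarithms are $O(\Theta)$ in modulus. Hence $\beta J^{-1}(I+v_*a^{\mathrm T})$ changes volumes of every dimension by factors between $e^{-O(\Theta)}$ and $e^{O(\Theta)}$. Applying this separately to its singular values above one and below one gives
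$$\sum_i|\log(\lambda_i(2E_0)/\mu_0)|=O(\Theta),\qquad \mu_0:=2\gamma_*^2/\beta^2.$$
Round $\mu_0$ up to a power of two $\mu_*$, and take $E:=2(\mu_*/\mu_0)E_0$. □

For an ordered pair of points $(x,\bar x)$ write

$$s:=\bar x-x,\qquad y:=f'(\bar x)-f'(x),\qquad D:=f(\bar x)-f(x)-f'(x)^{\mathrm T}s.$$

There is an absolute $c_3\ge c_2$ such that, if both points are within $Q^{-c_3}$ of $x_*$, then

$$y^{\mathrm T}E^{-1}y\le2D,\qquad s^{\mathrm T}Es\le16\kappa D.\tag{4.1}$$

The second inequality is strong convexity. For the first, choose $c_3$ so that $\bar x-E^{-1}y$ lies in the ball of Lemma 4.1. Then compare, at that point, the linear lower bound from $x$ with the quadratic upper bound from $\bar x$.

The next schema runs Nesterov's method in a trial metric $B$, and updates $B$ whenever the data contradict it. Running an accelerated method until it exposes a false hypothesis is an idea of Carmon, Duchi, Hinder and Sidford [6]. Put

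$$\kappa_1:=2048\kappa,\qquad\theta:=\frac{\sqrt{\kappa_1}-1}{\sqrt{\kappa_1}+1},\qquad R:=\lceil5c_2\Theta\rceil,\qquad H:=B^{-1}.$$

**Algorithmic Schema 4.2.** Take in turn each integer power $\mu$ of two with $|\log\mu|\le c_2\Theta$. Set $B:=\mu I$ and perform $R+1$ *sweeps*, each consisting of the following steps.

*Step 0 (Restart).* Let $z_0=\xi_0$ be the best point found so far, and set $i:=0$.

*Step 1 (Accelerated step).* Set
$$\xi_{i+1}:=z_i-Hf'(z_i)/16,\qquad z_{i+1}:=\xi_{i+1}+\theta(\xi_{i+1}-\xi_i).$$
Evaluate at $z_{i+1}$, and increase $i$ by one.

*Step 2 (Updates).* If some ordered pair among $z_0,\dots,z_i$ satisfies one of the following conditions, make one corresponding update and end the sweep:

$$y^{\mathrm T}Hy>8D:\qquad B_+:=B+\frac{yy^{\mathrm T}}{y^{\mathrm T}Hy},\tag{4.2a}$$

$$s^{\mathrm T}Bs>64\kappa D:\qquad H_+:=H+\frac{ss^{\mathrm T}}{s^{\mathrm T}Bs}.\tag{4.2b}$$

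Otherwise return to Step 1.

The substitution $(B,s,y)\leftrightarrow(H,y,s)$ interchanges the two update formulae, just as it interchanges the BFGS and DFP formulae. Each update satisfies $B/2\preceq B_+\preceq2B$. Therefore $\|B\|$ and $\|H\|$ are always at most $Q^{O(1)}$.

**Lemma 4.3.** *If (4.1) holds for all pairs tested, then at most $R$ updates occur for $\mu=\mu_*$.*

**Proof.** We argue in the manner of Byrd and Nocedal [5], but with the symmetric log-determinant divergence [23]. In coordinates in which $E=I$, let

$$\Phi(B):=\sum_i\log\frac{(1+\lambda_i(B))^2}{4\lambda_i(B)}=2\log\det(I+B)-\log\det B-n\log4.$$

Then $\Phi(B)=\Phi(H)$ and $0\le\Phi(B)\le\sum_i|\log\lambda_i(B)|$. By Lemma 4.1 the initial value is at most $c_2\Theta$.

Update (4.2a) doubles $\det B$. It multiplies $\det(I+B)$ by at most $1+y^{\mathrm T}y/(y^{\mathrm T}Hy)$, which is less than $5/4$ by (4.1). So $\Phi$ falls by at least $\log(32/25)>1/5$. The same calculation with $H$ and $s$ applies to (4.2b). □

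We need two published facts about $L$-smooth, $\ell$-strongly convex functions on a Euclidean space. First, by [24, Theorem 4], finitely many values and gradients are interpolated by such a function whenever every ordered pair satisfies

$$D\ge\frac{\|y\|^2/L+\ell\|s\|^2-2(\ell/L)\,y^{\mathrm T}s}{2(1-\ell/L)}.\tag{4.3}$$

Second, let $F$ be such a function, with minimizer $\xi_*$. By [19, Section 2.2], Nesterov's method with step $1/L$ and momentum $(\sqrt L-\sqrt\ell)/(\sqrt L+\sqrt\ell)$ satisfies

$$F(\xi_i)-F(\xi_*)\le L\,(1-\sqrt{\ell/L})^{\,i}\,\|\xi_0-\xi_*\|^2.\tag{4.4}$$

**Lemma 4.4.** *If $z_0,\dots,z_i\in\Omega$ and no pair of them triggers an update, then*

$$\|z_{i+1}-z_0\|\le Q^{O(1)}\|f'(z_0)\|,\qquad\|f'(z_i)\|\le Q^{O(1)}e^{-i/(2\sqrt{\kappa_1})}\|f'(z_0)\|.$$

**Proof.** Every ordered pair satisfies $D\ge y^{\mathrm T}Hy/16+s^{\mathrm T}Bs/(128\kappa)$. Adding the two orders of a pair shows that $y^{\mathrm T}s\ge0$. Hence (4.3) holds in the inner product defined by $B$, with $L=16$ and $\ell=1/(128\kappa)$.

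Let $F$ be an interpolant. Up to $z_{i+1}$ the sweep coincides with Nesterov's method applied to $F$. Strong convexity gives $\|\xi_0-\xi_*\|_B\le\|f'(z_0)\|_H/\ell$. Together with (4.4) and the formula for $z_j$, this yields

$$\|z_j-\xi_*\|_B\le Q^{O(1)}e^{-j/(2\sqrt{\kappa_1})}\|f'(z_0)\|_H,\qquad j\le i+1.$$

Both assertions follow from $f'(z_i)=F'(z_i)$, the smoothness of $F$, and the bounds on $B$ and $H$. □

**Theorem 4.5.** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Let $f$ satisfy Assumption 1.1. Let the algorithm be given $x_0$, $\kappa$, a number $\Theta$ satisfying (1.3), and any $r>0$ with $f(x_0-rf'(x_0))<f(x_0)$. Then, for every $\varepsilon\in(0,1)$, the best point found in its first*

$$C\sqrt\kappa\,[\log(1/\varepsilon)+\Theta^4]$$

*evaluations solves (1.1).*

**Proof.** Normalize the problem by Lemma 2.2, using two evaluations. Let $\varepsilon_1:=Q^{-c_4}$, where the absolute constant $c_4$ is fixed below.

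Run Algorithmic Schema 2.4 with $m=\lceil\Theta\rceil$, $N=\lceil400\sqrt\kappa\,\rceil$, $\zeta=\varepsilon_1^2Q^{-c_1}$ and the smallest admissible subspaces. By Theorem 3.3, $O(\sqrt\kappa\,\Theta)$ iterations give a point with error at most $\varepsilon_1\Delta$. The subspaces have dimension $O(\Theta)$, so each search costs $O(\Theta^3)$ evaluations by Lemma 2.3. This stage costs $O(\sqrt\kappa\,\Theta^4)$ evaluations.

Now run Algorithmic Schema 4.2. Every sweep starts from a point with error at most $\varepsilon_1\Delta$. By Lemma 2.1(iii) and (2.3), both $\|z_0-x_*\|$ and $\|f'(z_0)\|$ are at most $Q^{O(1)}\sqrt{\varepsilon_1}$. The implied constants here and in Lemma 4.4 do not depend on $c_4$. We may therefore fix $c_4$ so large that, by induction on $i$, every evaluated point is within $Q^{-c_3}$ of $x_*$. This includes the point that ends a sweep.

Thus (4.1) always holds. By Lemma 4.3 the schema cannot complete all $R+1$ sweeps for $\mu=\mu_*$. Hence one of its $O(\Theta^2)$ sweeps continues indefinitely.

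On $\Omega$ the quantities $f-f_*$ and $\|f'\|^2$ agree within a factor $Q^{O(1)}$. By Lemma 4.4, a sweep that has made $l$ evaluations has multiplied the error of the best point by at most $Q^{O(1)}e^{-l/\sqrt{\kappa_1}}$. After a total of $l$ evaluations in this stage, the error is therefore at most

$$\Delta\exp\big(O(\Theta^3)-l/\sqrt{\kappa_1}\big).$$

This is at most $\varepsilon\Delta$ for some $l=O(\sqrt\kappa\,[\log(1/\varepsilon)+\Theta^3])$. □

The given step length may be arbitrarily short. If none is supplied, finding one is the only cost that depends on $h$. Before Lemma 2.2 is applied, any $r\le1/(2\max\{\|a\|,Q^2\})$ succeeds, by Lemma 2.1(ii). The trial lengths $2^{-2^j}$ therefore find one in
$$O\big(\log[\Theta+\log(1+\|h\|\,\|f'(x_0)\|)]\big)$$
evaluations.

## 5. A lower bound for scalings with an unknown matrix

We finish by showing that a term $\sqrt\kappa\,\Psi(J)$ cannot be avoided. The proof combines the resisting oracle for quadratics [17, 18] with a Chebyshev estimate for one small eigenvalue; compare [3, 12]. We use standard properties of Chebyshev polynomials [20] and of Krylov subspaces [4, 21].

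**Theorem 5.1.** *Let $\kappa\ge4$, $\psi>0$ and $0<\varepsilon\le\frac14$. Let the integers $k$ and $n$ satisfy*

$$1\le k<\tfrac13\sqrt\kappa\,\big[\psi+\tfrac14\log(1/\varepsilon)\big],\qquad n\ge2k+2.$$

*For every deterministic algorithm started at $x_0=0$ there is a convex quadratic on $\mathbb R^n$ for which none of its evaluation points $x_0,\dots,x_k$ solves (1.1). This quadratic satisfies Assumption 1.1 with $h=0$, $\operatorname{rank}(J-I)=1$ and $\Psi(J)\le\psi$, and the step length $r=1$ is successful.*

**Proof.** Let $\mathcal T(\lambda)$ be the Chebyshev polynomial of degree $k$ evaluated at $(\kappa+1-2\kappa\lambda)/(\kappa-1)$. Let $\lambda_1<\dots<\lambda_{k+1}$ be the points of $[1/\kappa,1]$ at which $|\mathcal T|=1$, and let $L_i$ be the corresponding Lagrange polynomials. Put
$$\lambda_0:=e^{-2\psi}/\kappa,\qquad \alpha_0:=1,\qquad \alpha_i:=L_i(0)-L_i(\lambda_0)\quad(i\ge1).$$
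Every polynomial $p$ of degree at most $k$ satisfies

$$p(0)=\sum_{i=0}^{k+1}\alpha_ip(\lambda_i).\tag{5.1}$$

On $[0,1/\kappa)$ the polynomial $L_i$ has the sign of $\mathcal T(\lambda_i)$, and $|L_i|$ is strictly decreasing. So all $\alpha_i$ are nonzero, and

$$\sum_{i\ge1}|\alpha_i|=\mathcal T(0)-\mathcal T(\lambda_0)\le\lambda_0|\mathcal T'(0)|=e^{-2\psi}\frac{k}{\sqrt\kappa}\sinh k\tau,\qquad\tau:=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

Since $2/\sqrt\kappa\le\tau\le3/\sqrt\kappa$, the right side is at most $\frac12e^{2k\tau-2\psi}<\frac12\varepsilon^{-1/2}$. Thus $Z:=\sum_{i\ge0}|\alpha_i|<\varepsilon^{-1/2}$. Put $\pi_i:=|\alpha_i|/Z$. By (5.1) and the Cauchy–Schwarz inequality,

$$\sum_i\pi_ip(\lambda_i)^2\ge Z^{-2}>\varepsilon\qquad\text{whenever }\deg p\le k,\ p(0)=1.\tag{5.2}$$

On $\mathbb R^{k+2}$ let $q(z):=\frac12z^{\mathrm T}Az-g^{\mathrm T}z$, where $A:=\operatorname{diag}(\lambda_i)$ and $g_i:=\sqrt{\pi_i\lambda_i}$. Orthonormalize $g,Ag,\dots,A^{k+1}g$ to obtain $e_1,\dots,e_{k+2}$. The relative error of $q$ at any point of $\operatorname{span}\{e_1,\dots,e_k\}$ is a sum of the form (5.2), and so exceeds $\varepsilon$.

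For orthonormal $u_1,\dots,u_{k+2}\in\mathbb R^n$ define

$$f(x):=q\Big(\sum_j(u_j^{\mathrm T}x)\,e_j\Big)+\tfrac12\operatorname{dist}\big(x,\operatorname{span}\{u_1,\dots,u_{k+2}\}\big)^2.$$

The matrix $A$ is tridiagonal in the basis $(e_j)$. Hence, if $x$ is orthogonal to $u_{j+1},\dots,u_{k+2}$, the evaluation at $x$ is determined by $x$ and $u_1,\dots,u_{j+1}$.

When the algorithm names $x_j$, choose $u_{j+1}$ orthogonal to $x_0,\dots,x_j$ and $u_1,\dots,u_j$. Finally choose $u_{k+2}$ orthogonal to all earlier vectors. This is possible because $n\ge2k+2$. All answers are then those of the resulting $f$. For each of $x_0,\dots,x_k$ the argument of $q$ lies in $\operatorname{span}\{e_1,\dots,e_k\}$, so none of these points solves (1.1).

Let $J$ multiply the eigenvector of $f''$ belonging to $\lambda_0$ by $e^\psi$, and fix its orthogonal complement. Then the spectrum of $J^{\mathrm T}f''J$ lies in $[1/\kappa,1]$, and $\Psi(J)\le\psi$. Since $f''\preceq I$, the step length $r=1$ decreases $f$. □

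Take $\Theta=2+\log\kappa+\psi$ and $\varepsilon\le1/\kappa$. Theorem 5.1 then gives the lower bound $\Omega(\sqrt\kappa\,[\log(1/\varepsilon)+\Theta])$. It also applies to the number of iterations of the two members of Algorithmic Schema 2.4 described at the end of Section 3, because on $q$ their $k$th iterates lie in $\operatorname{span}\{e_1,\dots,e_k\}$. For those members Theorem 3.3 is therefore sharp up to an absolute factor. In large dimension, Theorem 4.5 is sharp up to an absolute factor once $\log(1/\varepsilon)\ge\Theta^4$. Whether its term $\Theta^4$ can be replaced by $\Theta$ remains open.
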